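# A short proof of the sure screening property of the volume under the ROC surface

Claude

*Autonomous unpublished manuscript*

**Abstract**

Qu and Cheng (2023) proved that screening by the volume under the ROC surface (VUS) has the sure screening property for ordinal competing risk outcomes. Their main theorem bounds the error probability of the estimated VUS by a sum of six exponential terms. We give a short proof in their setting: independent censoring, a prediction time before the end of follow-up, and three outcome groups of positive probability. The proof yields a single exponential term, valid at every sample size, that implies their bound. Sure screening follows under their minimum signal condition. No deviation inequality for the Kaplan–Meier estimator is quoted. Because the estimated weights conserve total mass, their accumulated error is a running weighted average of one martingale, and the classical inequalities of Doob and Hoeffding suffice.

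**Keywords** Competing risks · Inverse probability of censoring weighting · Kaplan–Meier estimator · Sure screening property · U statistic

## 1 Introduction

When covariates far outnumber subjects, a common first step is to score each covariate separately and discard those with low scores. Fan and Lv (2008) formulated the guarantee expected of such a step, the sure screening property: the probability of losing an important covariate should tend to zero. It is usually deduced from an exponential tail bound for the estimated score.

For censored outcomes, the score often involves the reciprocal of a Kaplan–Meier estimator, and this makes the tail bound harder. Song et al. (2014) treated a weighted Kendall's $\tau$ by combining Hoeffding's (1963) inequality for U statistics with the Kaplan–Meier inequality of Bitouzé et al. (1999). The latter rests on empirical process theory and has an unspecified constant, which Wellner (2007) later bounded. Goldberg (2019) used the same inequality for weighted means, and noted that the main obstacle is the lack of a lower bound for the estimated censoring survival function. Cui and Papanicolaou (2026) bounded the Kaplan–Meier error at a fixed time, for continuous event times, by controlling the risk set and passing through the Nelson–Aalen estimator.

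For ordinal competing risks, Qu and Cheng (2023) proposed screening by the volume under the ROC surface (VUS) of Zhang et al. (2022). The estimator is a ratio of two triple sums with estimated weights, and their Theorem 1 gives a six-term tail bound for it. Their proof is in a supplement that we have not seen. The form of the bound and their reference to Song et al. (2014) suggest the first route described above.

In this article we prove that theorem by a more elementary argument, based on three observations. First, conservation of mass bounds the error of each weight, multiplied by the number at risk, by twice the maximum of a martingale. Second, the sum over event-free subjects in the VUS supplies the needed multiplier, so we never have to show that the risk set is large or that the Kaplan–Meier estimator stays away from zero. Third, a deviation of the ratio determines the sign of a single triple sum, so the denominator needs no analysis.

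The ingredients of the first observation are classical. Conservation of mass is Efron's (1967) redistribution to the right; see Satten and Datta (2001) for its weighted form and Strawderman and Baer (2023) for the associated Volterra equations. The martingale formed by the true weights goes back to Robins and Rotnitzky (1992). Our averaging recursion is an elementary substitute for the Duhamel equation (Gill and Johansen 1990). Normalizing by the observed risk set also occurs in Goldberg (2019, Lemma 4), where the bound is deduced from Bitouzé et al. (1999). Like Song et al. (2014), we apply Hoeffding's inequality to the statistic with true weights.

Section 2 describes the estimator and the screening rule. The results are stated in Sect. 3 and discussed in Sect. 4. Complete proofs are in the Supplementary Material that follows.

## 2 Method

### 2.1 Volume under the ROC surface

Each subject has an event time $T\ge0$, a cause $\epsilon\in\{1,2\}$, covariates $\mathbf Z=(Z_1,\dots,Z_p)$, and a censoring time $C\ge0$ independent of $(T,\epsilon,\mathbf Z)$. For $n$ independent and identically distributed subjects we observe $X=T\wedge C$, $\eta=I(T\le C)\epsilon$ and $\mathbf Z$. At a fixed time $t_0$, the VUS of the $l$th covariate is

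$$VUS_l=P(Z_{1l}<Z_{2l}<Z_{3l}\mid T_1\le t_0,\epsilon_1=1,\ T_2\le t_0,\epsilon_2=2,\ T_3>t_0).$$

We write $\pi$ for the probability of the conditioning event. It is a product of three probabilities that sum to one, so $\pi\le1/27$.

Let $Y(u)=\#\{i:X_i\ge u\}$, and let $d(u)$ and $e(u)$ be the numbers of failures and of censorings observed at time $u$. The Kaplan–Meier estimator of $G(t)=P(C>t)$ is

$$\hat G(t)=\prod_{u\le t:\ e(u)>0}\left\{1-\frac{e(u)}{Y(u)-d(u)}\right\}. \tag{1}$$

At tied times, failures are counted before censorings, in agreement with the definition of $\eta$. This convention is immaterial unless $T$ and $C$ have a common atom. The true and estimated weights are

$$w(t)=1/G(t-),\qquad \hat w(t)=1/\hat G(t-).$$

The observed groups are $A_a=\{i:X_i\le t_0,\eta_i=a\}$ for $a=1,2$, and $A_3=\{i:X_i>t_0\}$. Their sizes are $n_1,n_2,n_3$. Put $A=A_1\times A_2\times A_3$. After cancellation of the common factor $1/\hat G(t_0)$, the estimator of Zhang et al. (2022) is

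$$\widehat{VUS}_l=\frac{\sum_{(i,j,k)\in A}\hat w(X_i)\hat w(X_j)\,I(Z_{il}<Z_{jl}<Z_{kl})}{\sum_{(i,j,k)\in A}\hat w(X_i)\hat w(X_j)}. \tag{2}$$

If $A$ is empty, it may be given any value in $[0,1]$.

### 2.2 Screening procedure

A continuous covariate independent of the outcome has VUS equal to $1/6$. For a threshold $\gamma_n$, Qu and Cheng (2023) therefore retain

$$\hat{\mathscr M}=\{l:|\widehat{VUS}_l-1/6|\ge\gamma_n\}.$$

Let $\mathscr M^*$ be the set of active covariates and $s=|\mathscr M^*|$. The only property of $\mathscr M^*$ that we use is Condition 2 below.

## 3 Sure screening property

We work under the three conditions of Qu and Cheng (2023).

**Condition 1** For some $\nu>0$, $P(C=\nu)>0$ and $P(C>\nu)=0$.

**Condition 2** For some $c_0>0$ and $0<\kappa<1/2$, every $l\in\mathscr M^*$ satisfies $|VUS_l-1/6|\ge c_0n^{-\kappa}$.

**Condition 3** For some $\delta>0$, $\pi>\delta$.

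Throughout, $t_0<\nu$; otherwise $A_3$ is almost surely empty and the ratio (2) is undefined. Condition 1 serves only to ensure that

$$g:=G(t_0)\ge P(C=\nu)>0.$$

**Theorem 1** *Under Conditions 1 and 3, for every $l$, $n\ge1$ and $x>0$,*

$$P(|\widehat{VUS}_l-VUS_l|\ge x)\le4\exp\{-\tfrac1{10}g^6\pi^2nx^2\}. \tag{3}$$

*If Condition 2 also holds, $c_6>0$ and $\gamma_n=(c_0-c_6)n^{-\kappa}$, then*

$$\begin{aligned}P(\mathscr M^*\subset\hat{\mathscr M})&\ge1-s\max_{l\in\mathscr M^*}P(|\widehat{VUS}_l-VUS_l|\ge c_6n^{-\kappa})\\&\ge1-4s\exp\{-\tfrac1{10}g^6\delta^2c_6^2n^{1-2\kappa}\}.\end{aligned} \tag{4}$$

Theorem 1 of Qu and Cheng (2023) consists of the first inequality in (4) and the bound (5) below. That bound contains a positive constant which they print as $\epsilon$ and do not define in the main text. We call it $\rho$ and cover every possible value.

**Corollary 1** *Assume Conditions 1 and 3, and fix $\rho>0$ and $c_6>0$. There are positive constants $c_3,c_4,c_5$ with $\delta c_6=(2c_3+2)c_4+c_5$ such that, for every $l$ and $n$,*

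$$\begin{aligned}P(|\widehat{VUS}_l-VUS_l|\ge c_6n^{-\kappa})\le{}&10n^3\exp\{-\tfrac1{36}\rho^8n\}+4\exp\{-\tfrac23c_3^2\rho^6n\}\\&+4\exp\{-\tfrac2{27}c_4^2\rho^6\delta^2(1+c_4n^{-\kappa})^{-2}n^{1-2\kappa}\}\\&+2.5n^3\exp\{-\tfrac19c_4^2\delta^2\rho^8(3+3c_4n^{-\kappa}+c_4n^{-\kappa}\delta)^{-2}n^{1-2\kappa}\}\\&+4\exp\{-\tfrac2{27}c_5^2\rho^6n^{1-2\kappa}\}\\&+2.5n^3\exp\{-\tfrac19c_5^2\rho^8(3+c_5n^{-\kappa})^{-2}n^{1-2\kappa}\}.\end{aligned} \tag{5}$$

*In fact, the fifth term alone is an upper bound. If $\rho\le g$, this holds for every positive triple satisfying $\delta c_6=(2c_3+2)c_4+c_5$.*

The usual counting argument also controls the size of the selected set.

**Theorem 2** *Under Conditions 1 and 3, if $\gamma_n=cn^{-\kappa}$ and $0<b<c$, then*

$$P\left(|\hat{\mathscr M}|\le\frac{n^\kappa}{c-b}\sum_{l=1}^p|VUS_l-1/6|\right)\ge1-4p\exp\{-\tfrac1{10}g^6\delta^2b^2n^{1-2\kappa}\}.$$

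Thus, under Conditions 1–3 with $0<c<c_0$ and $\log p=o(n^{1-2\kappa})$, all active covariates are retained with probability tending to one. If also $\sum_l|VUS_l-1/6|=O(n^\xi)$, the selected set has size $O(n^{\xi+\kappa})$ with probability tending to one.

## 4 Discussion

The proof of (3) uses the concordance indicator only as a function of three covariate values with range in $[0,1]$. The same bound therefore holds when tied covariates receive fractional credit, and for each of the six orderings of the groups. Qu and Cheng (2023) raised the possibility of screening by the largest of the six distances from $1/6$. Under Conditions 1 and 3, a union bound shows that this statistic differs from its population value by $x$ or more with probability at most $24\exp\{-g^6\pi^2nx^2/10\}$.

The argument relies on censoring being independent of both the outcome and the covariates, and does not cover weights fitted by a regression model. The constants have not been optimized, and (3) is not intended for choosing a threshold in small samples.

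## Supplementary Material

We quote three classical inequalities.

**(a)** (Doob 1953) If $S_1,\dots,S_m$ is a nonnegative submartingale and $y>0$, then $P(\max_rS_r\ge y)\le ES_m/y$.

**(b)** (Hoeffding 1963, Sect. 4) If $W$ has mean zero and lies in an interval of length $\ell$, then $Ee^{\lambda W}\le e^{\lambda^2\ell^2/8}$ for all real $\lambda$.

**(c)** (Hoeffding 1963, Sect. 5) Let $U$ be the average of a kernel over all ordered triples of distinct indices from an independent and identically distributed sample of size $n\ge3$. If the kernel lies in an interval of length $\ell$, then $P(U-EU\ge y)\le\exp\{-2\lfloor n/3\rfloor y^2/\ell^2\}$ for $y>0$.

### S.1 The weights

For a weight function $f$ and $0\le t\le t_0$, the total weight of the subjects not censored before $t$ is

$$L_f(t)=\sum_{u<t}d(u)f(u)+Y(t)f(t).$$

Put $M(t)=L_w(t)-n$. Let $M^*$ be the maximum of $|M|$ over the finite set $\mathcal T=\{T_1\wedge t_0,\dots,T_n\wedge t_0,t_0\}$. We abbreviate $w(X_i)$ and $\hat w(X_i)$ to $w_i$ and $\hat w_i$. The first lemma is deterministic.

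**Lemma 1** *If $n_3\ge1$, then $\sum_{i\in A_1\cup A_2}\hat w_i\le n$, and $n_3|\hat w_i-w_i|\le2M^*$ for every $i\in A_1\cup A_2$.*

*Proof* We have $L_{\hat w}(0)=n$. When $t$ passes an observed time $u<t_0$, the $d(u)$ failures keep their weight. Of the other $Y(u)-d(u)$ subjects at risk, $e(u)$ are censored, and at least $n_3\ge1$ remain. By (1), the weight of those remaining is multiplied by $\{Y(u)-d(u)\}/\{Y(u)-d(u)-e(u)\}$, so the total is unchanged. Hence $L_{\hat w}=n$ on $[0,t_0]$. Taking $t=t_0$ gives the first claim, since $d(t_0)\le Y(t_0)$.

Let $u_1<\dots<u_m$ be the observed failure times in $[0,t_0]$; they belong to $\mathcal T$. Put $D=w-\hat w$ and $J_r=\sum_{q<r}d(u_q)D(u_q)$. The identity $M=L_w-L_{\hat w}$ at $u_r$ reads

$$Y(u_r)D(u_r)=M(u_r)-J_r. \tag{6}$$

Therefore

$$J_{r+1}=J_r+d(u_r)D(u_r)=\left\{1-\frac{d(u_r)}{Y(u_r)}\right\}J_r+\frac{d(u_r)}{Y(u_r)}M(u_r).$$

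This is a convex combination and $J_1=0$, so $|J_r|\le M^*$ for all $r$ by induction. The second claim now follows from (6) and $Y(u_r)\ge n_3$. $\square$

**Lemma 2** *For $y>0$, $P(M^*\ge y)\le2\exp\{-2g^2y^2/n\}$.*

*Proof* Summing over subjects,

$$M(t)=\sum_{i=1}^n\{I(C_i\ge T_i\wedge t)\,w(T_i\wedge t)-1\}.$$

Condition on $T_1,\dots,T_n$. This fixes $\mathcal T$ and leaves the law of the $C_i$ unchanged. For $u\le t\le t_0$ we have $P(C_i\ge t\mid C_i\ge u)=w(u)/w(t)$. Thus $I(C_i\ge t)w(t)$ is a martingale of mean one, and it remains so when stopped at the constant $T_i$.

It follows that $M$ is a sum of $n$ independent martingales of mean zero, each with values in $[-1,1/g-1]$. For $\lambda>0$ and either sign, apply (a) to the submartingale $e^{\pm\lambda M}$ and then (b) to each summand of $M(t_0)$. Conditionally on the $T_i$,

$$P\Big(\max_{t\in\mathcal T}\{\pm M(t)\}\ge y\Big)\le e^{-\lambda y}Ee^{\pm\lambda M(t_0)}\le\exp\Big\{-\lambda y+\frac{n\lambda^2}{8g^2}\Big\}.$$

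Take $\lambda=4g^2y/n$, add the two bounds, and average over the $T_i$. $\square$

### S.2 Proof of Theorem 1

We drop the index $l$. We may assume $x\le1$, since otherwise the event in (3) is empty. We may then assume $n\ge20$, since otherwise $\pi\le1/27$ makes the right side exceed one.

Consider the event $\widehat{VUS}\ge\theta$, where $\theta=VUS+x$. It is empty unless $\theta\le1$, which we assume. Define

$$Q_f=\frac1{n(n-1)(n-2)}\sum_{(i,j,k)\in A}f(X_i)f(X_j)\{I(Z_i<Z_j<Z_k)-\theta\}.$$

By (2), the event implies $Q_{\hat w}\ge0$. This is also true when $A$ is empty, as the sum is then zero.

*True weights.* The statistic $Q_w$ has the form in (c), with a kernel in $[-\theta/g^2,(1-\theta)/g^2]$. Integrating out the censoring times turns $I(i\in A_a)w_i$ into $I(T_i\le t_0,\epsilon_i=a)$ for $a=1,2$, and turns $I(k\in A_3)$ into $gI(T_k>t_0)$. Hence $EQ_w=g\pi(VUS-\theta)=-g\pi x$. With $B=g^6\pi^2x^2$, inequality (c) gives

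$$P(Q_w\ge-g\pi x/2)\le\exp\{-\lfloor n/3\rfloor B/2\}. \tag{7}$$

*Estimated weights.* If $A$ is nonempty, then $n_1+n_2\le n-1$, and Lemma 1 and $w_i\le1/g$ give

$$\begin{aligned}\sum_{(i,j,k)\in A}|\hat w_i\hat w_j-w_iw_j|&\le\sum_{i\in A_1}\sum_{j\in A_2}\big\{n_3|\hat w_i-w_i|\,\hat w_j+w_i\,n_3|\hat w_j-w_j|\big\}\\&\le2M^*\Big(n_1n+\frac{n\,n_2}g\Big)\le\frac{2M^*n(n-1)}g.\end{aligned}$$

The factor in braces in $Q_f$ has absolute value at most one. So, whether or not $A$ is empty,

$$|Q_{\hat w}-Q_w|\le\frac{2M^*}{g(n-2)}.$$

Consequently $Q_{\hat w}\ge0$ implies either the event in (7) or

$$M^*\ge(n-2)g^2\pi x/4. \tag{8}$$

*Conclusion.* Replacing the concordance indicator by its complement replaces $VUS$ and $\widehat{VUS}$ by $1-VUS$ and $1-\widehat{VUS}$. The same argument therefore covers the lower deviation, with the same event (8). By (7) and Lemma 2,

$$P(|\widehat{VUS}-VUS|\ge x)\le2\exp\Big\{-\frac{\lfloor n/3\rfloor}2B\Big\}+2\exp\Big\{-\frac{(n-2)^2}{8n}B\Big\}.$$

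For $n\ge20$ we have $3\lfloor n/3\rfloor\ge n-2\ge0.9n$, so both $\lfloor n/3\rfloor/2$ and $(n-2)^2/(8n)$ are at least $n/10$. This proves (3).

By Condition 2, an index $l\in\mathscr M^*$ can be missing from $\hat{\mathscr M}$ only if $|\widehat{VUS}_l-VUS_l|\ge c_6n^{-\kappa}$. A union bound, (3) and $\pi>\delta$ give (4). $\square$

### S.3 Proof of Corollary 1

Take $x=c_6n^{-\kappa}$ in (3). Since $1/10>2/27$ and $\pi>\delta$, the resulting bound is at most the fifth term of (5) whenever

$$c_5\rho^3\le\delta c_6g^3.$$

If $\rho\le g$, every admissible triple satisfies this, because $c_5<\delta c_6$. For arbitrary $\rho>0$, choose $c_5=\delta c_6\min\{1/2,(g/\rho)^3\}$, $c_3=1$ and $c_4=(\delta c_6-c_5)/4$. $\square$

### S.4 Proof of Theorem 2

By (3) and a union bound, $\max_l|\widehat{VUS}_l-VUS_l|\le bn^{-\kappa}$ with at least the stated probability. On this event, every $l\in\hat{\mathscr M}$ satisfies $|VUS_l-1/6|\ge(c-b)n^{-\kappa}$. Summing over $\hat{\mathscr M}$ gives the bound on its size. $\square$

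## References

Bitouzé D, Laurent B, Massart P (1999) A Dvoretzky–Kiefer–Wolfowitz type inequality for the Kaplan–Meier estimator. Ann Inst H Poincaré Probab Stat 35(6):735–763

Cui Y, Papanicolaou A (2026) Variance-adaptive upper confidence bounds for multi-armed bandits with Kaplan–Meier survival estimation. arXiv:2611.24988

Doob JL (1953) Stochastic processes. Wiley, New York

Efron B (1967) The two sample problem with censored data. In: Proceedings of the fifth Berkeley symposium on mathematical statistics and probability, vol 4, pp 831–853

Fan J, Lv J (2008) Sure independence screening for ultrahigh dimensional feature space. J R Stat Soc Ser B 70(5):849–911

Gill RD, Johansen S (1990) A survey of product-integration with a view toward application in survival analysis. Ann Stat 18(4):1501–1555

Goldberg Y (2019) Hoeffding-type and Bernstein-type inequalities for right censored data. arXiv:1903.01991

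Hoeffding W (1963) Probability inequalities for sums of bounded random variables. J Am Stat Assoc 58(301):13–30

Qu Y, Cheng Y (2023) Volume under the ROC surface for high-dimensional independent screening with ordinal competing risk outcomes. Lifetime Data Anal 29:735–751

Robins JM, Rotnitzky A (1992) Recovery of information and adjustment for dependent censoring using surrogate markers. In: AIDS epidemiology: methodological issues. Birkhäuser, Boston, pp 297–331

Satten GA, Datta S (2001) The Kaplan–Meier estimator as an inverse-probability-of-censoring weighted average. Am Stat 55(3):207–210

Song R, Lu W, Ma S, Jeng XJ (2014) Censored rank independence screening for high-dimensional survival data. Biometrika 101(4):799–814

Strawderman RL, Baer BR (2023) On the role of Volterra integral equations in self-consistent, product-limit, inverse probability of censoring weighted, and redistribution-to-the-right estimators for the survival function. arXiv:2301.09020

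Wellner JA (2007) On an exponential bound for the Kaplan–Meier estimator. Lifetime Data Anal 13(4):481–496

Zhang S, Qu Y, Cheng Y, Lopez OL, Wahed AS (2022) Prognostic accuracy for predicting ordinal competing risk outcomes using ROC surfaces. Lifetime Data Anal 28(1):1–22
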